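# Common Signals, Concealed Excitation, and Sharp Criticality Bounds in Multivariate Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An omitted common signal is usually expected to make a Hawkes system look closer to criticality than it is. We show that with $d\ge2$ streams it can do the opposite, and we determine the worst case. Suppose that a Hawkes process with Cox immigration has the mean and Bartlett spectrum of an ordinary nonnegative Hawkes process with spectral radius at most $p\in(0,1)$. Its structural radius is then at most the positive solution $r$ of $\sum_{k=1}^d p(1-p)^{k-1}r^{-k}=1$. When kernels, responses, signal covariance and mean rates are unrestricted, this bound is sharp for every $d$ and $p$, even with one arbitrarily weak signal. As $p\uparrow1$, the true distance to criticality can thus be as small as the $d$th power of the apparent distance. For equal mean rates the true distance is at least $2\sin(\pi/(4d+2))(1-p)$, which is sharp for $p>1-2^{-1/2}$ if $\lfloor d/2\rfloor$ signals are allowed. If the projected kernel may be signed, the infimum of the apparent radius is $1-\det(I-\Phi)^{1/d}$, where $\Phi$ is the structural branching matrix. In contrast, one signal with exponential covariance and exponential responses never lowers the radius. The examples use widely separated timescales, and all equivalences are of second order.

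## 1. Introduction

Can a system of event streams be nearly critical while a Hawkes model reproducing its mean and its entire spectrum is comfortably stable? The spectral radius of a fitted branching matrix is commonly read as a measure of endogeneity, and its distance from one as a stability margin. Unobserved common variation is known to inflate that radius. It is therefore tempting to treat the fitted value as conservative.

For one stream, this reasoning is correct for the linear projection. For several streams the question is left open by Jung and Lee (2026). They compute the projection of a multivariate Hawkes process driven by a latent signal, and they construct nonnegative Hawkes counterparts with spurious excitation. They also point out, after their Theorem 1 and in their Section 3.3, that their formulas do not order the projected and structural radii.

We prove that the expected ordering holds in their closed-form family and fails in their general model. We then find the exact extent of the failure. With three streams, a counterpart of radius $0.5$ can correspond to a structural radius of $0.919$, but not $0.92$. With ten streams the structural radius can exceed $0.999$.

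### 1.1 Related literature

The second-order ambiguity between excitation and a random environment goes back to Hawkes (1971). Filimonov and Sornette (2015) document the resulting apparent criticality for one stream. Sornette (2026) argues that scalar reductions of non-normal multitype models also overstate criticality. Petrillo (2026) determines when a Hawkes process with a continuous kernel has exactly the law of a Cox process. In these comparisons the Hawkes description overstates excitation. We are not aware of an earlier sharp bound on understatement in the model of Jung and Lee, or of an example of it with a nonnegative counterpart.

Within the ordinary Hawkes class, the mean and spectrum determine the kernel (Bacry and Muzy, 2016). Spectral factorization is nevertheless discontinuous in the uniform norm (Anderson, 1985; Jacob and Partington, 2001), and the related fragility of long-run multipliers is familiar in econometrics (Sims, 1972; Faust and Leeper, 1997). Our construction exploits this discontinuity. Orthogonal rotations between static linear models with the same covariance are also well known; Ghassami et al. (2020) use them for cyclic graphs. The additional work here is to generate a prescribed rotation by a nonnegative signal with nonnegative causal responses, while keeping both excitation kernels nonnegative at every lag.

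On the matrix side, Lemma 2 refines the inequality $\det(I-A)\le1-\rho(A)^d$ for nonnegative matrices with $\rho(A)<1$ (Keilson and Styan, 1973). The examples draw on triangular factors and square roots of M-matrices (Fiedler and Pták, 1962; Alefeld and Schneider, 1982), and on the geometric mean decomposition (Jiang et al., 2005). Kresin et al. (2026) use a scalar square root for a different spectral match, with a noncausal cluster process.

### 1.2 Contributions and proof strategy

First, we bound the structural radius in terms of the radius of a nonnegative counterpart. Theorem 1 allows arbitrary mean rates, and Theorem 2 uses their ratio. Both bounds hold for any number of signals and depend only on frequency zero.

Second, we characterize the pairs of structural and counterpart branching matrices, with strictly positive mean immigration, that are limits of models whose signals vanish. By Theorem 4, they are the endpoints of two entrywise nondecreasing paths with equal long-run covariance matrices. Sharpness then reduces to finding suitable matrix paths.

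Third, we examine the restrictions involved. Without positivity of the projected kernel, Theorem 3 gives the exact infimum of the apparent radius for each structural kernel. With exponential covariance and responses, Proposition 1 excludes concealment.

Section 2 sets out the model and Section 3 states and proves the bounds. Section 4 gives the path criterion, and Section 5 constructs the extremal networks. Appendices A and B build the signals and kernels.

## 2. Model

Let $N=(N^1,\dots,N^d)$, $d\ge2$, be stationary. Given the paths of $m$ latent signals, it is a Hawkes process with intensity
$$
\lambda_t=\nu_t+\int_{(-\infty,t)}\varphi(t-s)\,dN_s,\qquad
\nu_t^i=\mu_i+\sum_{j=1}^m\beta_{ij}\int_{[0,\infty)}Y^j_{t-u}\,g_{ij}(du).\tag{1}
$$
The case $m=1$ is the model of Jung and Lee (2026). Put
$$
\Phi=\int_0^\infty\varphi(u)\,du,\qquad \bar\nu=\mathbb E\nu_0,\qquad \Lambda=(I-\Phi)^{-1}\bar\nu,\qquad D=\operatorname{diag}(\Lambda).
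$$
Write $\widehat f(\omega)=\int e^{-i\omega u}f(du)$, and let $\delta$ be the unit mass at zero. If $S_\nu$ is the spectral density of $\nu$, set $\Gamma=D^{-1/2}S_\nu D^{-1/2}$.

**Assumption 1 (Basic model).**

1. The $Y^j$ are independent, stationary, nonnegative and exogenous, with integrable covariance functions. The $g_{ij}$ are probability measures, and $\mu_i,\beta_{ij}\ge0$.
2. The entries of $\varphi$ are nonnegative and belong to $L^1\cap L^2$. Moreover, $\rho(\Phi)<1$ and every $\bar\nu_i$ is positive.
3. There is a filter $W$ such that $W$ and its convolution inverse both equal $\delta I$ plus a real causal kernel in $L^1\cap L^2$, and
$$
I+\Gamma(\omega)=\bigl(\widehat W(\omega)^*\widehat W(\omega)\bigr)^{-1}.\tag{2}
$$

Every model below satisfies Assumption 1. Its last condition is the canonical factorization used by Jung and Lee, and we verify it in each construction.

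Conditioning on the signals gives the Bartlett spectrum
$$
S=(I-\widehat\varphi)^{-1}(D+S_\nu)\bigl[(I-\widehat\varphi)^{-1}\bigr]^*.
$$
The *projected kernel* $\widetilde\varphi$ is the kernel of the best affine predictor of $\lambda_t$ from past events. By Lemma 2 of Jung and Lee, the normalized kernels $a=D^{-1/2}\varphi D^{1/2}$ and $\widetilde a=D^{-1/2}\widetilde\varphi D^{1/2}$ satisfy
$$
\delta I-\widetilde a=W*(\delta I-a).\tag{3}
$$
Let $\widetilde\Phi,A,\widetilde A$ be the integrals of $\widetilde\varphi,a,\widetilde a$. The *structural radius* is $\rho=\rho(\Phi)=\rho(A)$, and the *apparent radius* is $\widetilde\rho=\rho(\widetilde\Phi)=\rho(\widetilde A)$.

Inequalities between vectors or matrices are entrywise, and strict ones hold in every entry. The symbol $\preceq$ denotes Loewner order, and $\|\cdot\|$ is the Euclidean norm or its operator norm. We write $A[\mathcal J]$ for a principal submatrix and $J$ for the matrix with ones on the subdiagonal and zeros elsewhere.

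**Definition 1 (Counterparts and weak signals).** A model *has a Hawkes counterpart* if $\widetilde\varphi\ge0$, $\widetilde\rho<1$ and $(I-\widetilde\Phi)\Lambda\ge0$. Its signals are *$\varepsilon$-weak* if $\Gamma(\omega)\preceq\varepsilon I$ for every $\omega$, and $|\nu^i_t-\bar\nu_i|\le\varepsilon\bar\nu_i$ for all $i,t$.

In the first case, the ordinary Hawkes process with kernel $\widetilde\varphi$ and baseline $(I-\widetilde\Phi)\Lambda$ has exactly the mean and spectrum of $N$. By uniqueness of the canonical factor, any stable Hawkes process with these moments and a kernel in $L^1\cap L^2$ is this one (Jung and Lee, 2026, Theorem 2). For $\varepsilon$-weak signals, $S^0\preceq S\preceq(1+\varepsilon)S^0$, where $S^0$ is the spectrum under constant immigration $\bar\nu$.

**Lemma 1 (Comparison at frequency zero).** *There is an invertible real matrix $Z$ with $\|Z\|\le1$ such that $I-\widetilde A=Z(I-A)$. Hence $R=(I-A)^{-1}$ and $\widetilde R=(I-\widetilde A)^{-1}$ satisfy $R=\widetilde RZ$.*

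*Proof.* Take $Z=\widehat W(0)$ in (3). Equation (2) and $\Gamma(0)\succeq0$ give $Z^{\mathsf T}Z\preceq I$. ∎

A scalar contraction can only shrink the gap $1-A$. A matrix contraction can also rotate, and a rotation changes the eigenvalues of $I-A$ without changing its singular values.

## 3. Concealed excitation and its limits

### 3.1 No concealment with exponential responses

We first settle the ordering in the setting of Theorem 1 of Jung and Lee. No sign condition is placed on the projected kernel.

**Proposition 1 (Exponential responses).** *Let $m=1$, $\operatorname{Cov}(Y_t,Y_{t+u})=ve^{-\kappa|u|}$ and $g_i(du)=\kappa_ie^{-\kappa_iu}du$, with $v,\kappa,\kappa_i>0$. Then $\widetilde\Phi$ has a real eigenvalue in $[\rho,1)$. In particular, $\widetilde\rho\ge\rho$.*

*Proof.* Index states by $0,\dots,d$. Let $A_0$ have row $0$ equal to $-\kappa e_0^{\mathsf T}$ and row $i$ equal to $\kappa_i(e_0-e_i)^{\mathsf T}$. Let $H=[\,0\ \operatorname{diag}(\beta)\,]$, and let $P\succeq0$ be the stabilizing solution of
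$$
A_0P+PA_0^{\mathsf T}+2\kappa v\,e_0e_0^{\mathsf T}=PH^{\mathsf T}D^{-1}HP.
$$
With $K=PH^{\mathsf T}D^{-1}$, the cited theorem states that $I-\widetilde\Phi=\{I+H(A_0-KH)^{-1}K\}(I-\Phi)$. Inverting gives
$$
(I-\widetilde\Phi)^{-1}=(I-\Phi)^{-1}(I-HA_0^{-1}K).\tag{4}
$$

The right side of the Riccati equation is positive semidefinite, so $y^{\mathsf T}A_0Py\ge0$ whenever $y_0=0$. The choices $y=e_i$ and $y=e_i/\kappa_i-e_j/\kappa_j$ give
$$
P_{0i}\ge P_{ii},\qquad (\kappa_i^{-1}+\kappa_j^{-1})P_{ij}\ge\kappa_i^{-1}P_{ii}+\kappa_j^{-1}P_{jj}.
$$
Thus $P$ and $K$ are entrywise nonnegative. So is $-A_0^{-1}=\int_0^\infty e^{A_0t}dt$, since $A_0$ has nonnegative off-diagonal entries. By (4), $(I-\widetilde\Phi)^{-1}\ge(I-\Phi)^{-1}\ge0$. The Perron root of $(I-\widetilde\Phi)^{-1}$ is therefore at least $1/(1-\rho)$. ∎

### 3.2 The sharp bound for a Hawkes counterpart

For $p\in(0,1)$, let $r_d(p)$ be the unique positive solution of
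$$
\sum_{k=1}^dp(1-p)^{k-1}r^{-k}=1.\tag{5}
$$
It is continuous in $p$, and $p<r_d(p)<1$.

**Theorem 1 (Largest concealed radius).** *Let $d\ge2$ and $p\in(0,1)$.*

*(i) Every model that has a Hawkes counterpart with $\widetilde\rho\le p$ satisfies $\rho\le r_d(p)$.*

*(ii) For every $\varepsilon>0$ there is a model with one $\varepsilon$-weak signal and a Hawkes counterpart such that $\widetilde\rho\le p$ and $\rho>r_d(p)-\varepsilon$.*

Summing the geometric series in (5) shows that $r=r_d(p)$ satisfies $r^d(1-r)=p(1-p)^d$. Consequently
$$
1-r_d(p)\sim(1-p)^d\qquad(p\uparrow1).
$$
Equation (5) also gives $r_d(p)\to1$ as $d\to\infty$ for every fixed $p$. No positive apparent radius certifies a stability margin uniformly in the number of streams.

Part (ii) is proved in Section 5.1. Part (i) uses the following inequality.

**Lemma 2 (Nested principal minors).** *Let $A\ge0$ have spectral radius $\rho<1$. Put $\chi_j(s)=\det(sI-A[\{j+1,\dots,d\}])$ for $0\le j<d$, and $\chi_d=1$. Then*
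$$
\chi_0(1)\le(1-\rho)\sum_{j=1}^d\rho^{j-1}\chi_j(1).
$$

*Proof.* Each principal minor of $sI-A$ is nonnegative for $s\ge\rho$. It is also nondecreasing there, because its derivative is a sum of smaller principal minors. Grouping the permutation expansion by the cycle that contains $j$ gives
$$
s\chi_j(s)-\chi_{j-1}(s)=\sum_{\mathcal C}A_{\mathcal C}\det\bigl(sI-A[\{j,\dots,d\}\setminus\mathcal C]\bigr).
$$
Here $\mathcal C$ runs over the simple directed cycles in $\{j,\dots,d\}$ through $j$, including the loop, and $A_{\mathcal C}\ge0$ is the product of the entries along $\mathcal C$.

The left side is therefore nondecreasing on $[\rho,1]$. With $\Delta_j=\chi_j(1)-\chi_j(\rho)$, this yields
$$
\Delta_{j-1}\le(1-\rho)\chi_j(1)+\rho\Delta_j.
$$
Iterate, using $\Delta_d=0$ and $\chi_0(\rho)=0$. ∎

*Proof of Theorem 1(i).* Put $\gamma=1-p$. We select the streams one at a time. If $\mathcal J$ is the set not yet selected, then $(I-\widetilde A[\mathcal J])^{-1}$ is nonnegative with spectral radius at most $1/\gamma$. Some row, say row $i$, therefore has sum at most $1/\gamma$. Select $i$, let $z^{\mathsf T}$ be that row extended by zeros, and put $y^{\mathsf T}=z^{\mathsf T}(I-\widetilde A)$. Then $y$ agrees with $e_i$ on $\mathcal J$, and Lemma 1 gives
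$$
\|y^{\mathsf T}R\|=\|z^{\mathsf T}Z\|\le\|z\|\le1/\gamma.
$$

Relabel the streams in order of selection. The vectors $y^{\mathsf T}$ form a unit lower triangular matrix $T$, and every row of $TR$ has norm at most $1/\gamma$. The matrices $TR$ and $R$ have the same leading principal minors. Jacobi's identity and Hadamard's inequality now give
$$
\frac{\chi_j(1)}{\chi_0(1)}=\det R[\{1,\dots,j\}]\le\gamma^{-j}.
$$

Set $h=\sum_{j=1}^d\rho^{j-1}\gamma^{d-j}$. Lemma 2 implies $\gamma^d\le(1-\rho)h$. Adding the identity $\rho^d-\gamma^d=(\rho-\gamma)h$ gives $\rho^d\le ph$. If $\rho>0$, the left side of (5) is thus at least one at $r=\rho$. Since it decreases in $r$, we obtain $\rho\le r_d(p)$. ∎

### 3.3 Streams with comparable rates

The examples for Theorem 1 have very unequal mean rates. The next result shows that this is necessary for the $d$th-power behavior. Put
$$
s_d=2\sin\frac{\pi}{4d+2}.
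$$

**Theorem 2 (Comparable rates).**

*(i) Every model with a Hawkes counterpart satisfies*
$$
1-\rho\ \ge\ s_d\left(\frac{\min_i\Lambda_i}{\max_i\Lambda_i}\right)^{1/2}(1-\widetilde\rho).
$$

*(ii) Let $1-2^{-1/2}<p<1$ and $\varepsilon>0$. There is a model with equal mean rates, $\lfloor d/2\rfloor$ signals that are $\varepsilon$-weak, and a Hawkes counterpart, such that $\widetilde\rho\le p$ and $1-\rho<s_d(1-p)+\varepsilon$.*

*Proof of (i).* The matrix $(I-J)^{\mathsf T}(I-J)$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. Its positive eigenvector $(\sin\frac{j\pi}{2d+1})_j$ belongs to its least eigenvalue, $s_d^2$. Hence $\|(I-J)^{-1}\|=1/s_d$, which is a discrete Wirtinger inequality of Fan et al. (1955).

Put $\gamma=1-\widetilde\rho$ and $B=D^{-1}\widetilde\Phi D$. Nonnegativity of the counterpart baseline means that $B$ has row sums at most one. We claim that
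$$
\|(I-B)^{-1}\|\le1/(\gamma s_d).\tag{6}
$$
Since the inverse is nonnegative, it suffices to bound $u=(I-B)^{-1}f$ for $f\ge0$. Relabel so that $u_1\le\dots\le u_d$, and put $u_0=0$.

Fix $0\le k<d$, and let $z_i=u_i-u_k$ on $\mathcal J=\{k+1,\dots,d\}$. The equation $u=f+Bu$ and the row-sum bound give $z\le f+B[\mathcal J]z$ on $\mathcal J$. Multiplying by a nonnegative left Perron vector of $B[\mathcal J]$ shows that
$$
\gamma(u_j-u_k)\le f_j\quad\text{for some }j>k.
$$
Starting from $k=0$, we obtain $0=j_0<j_1<\dots<j_n=d$ with $\gamma(u_{j_l}-u_{j_{l-1}})\le f_{j_l}$.

Let $f'$ have entry $f_{j_l}$ in position $j_{l-1}+1$ for each $l$, and zeros elsewhere. Since $(I-J)^{-1}$ forms partial sums, $0\le\gamma u\le(I-J)^{-1}f'$. Also $\|f'\|\le\|f\|$, which proves (6). Finally,
$$
\frac1{1-\rho}\le\|R\|\le\|\widetilde R\|=\|D^{1/2}(I-B)^{-1}D^{-1/2}\|,
$$
and (i) follows. ∎

Part (ii) is proved in Section 5.2. It uses one signal when $d=2$ or $3$. We do not claim that one signal achieves this constant for $d\ge4$, or that the bound is sharp for $p\le1-2^{-1/2}$.

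### 3.4 Signed projections

A linear projection need not be nonnegative. If that requirement is dropped, the structural kernel can be prescribed in advance.

**Theorem 3 (Least apparent radius).** *Fix $\varphi$ and $\bar\nu$ as in Assumption 1. Over all models with this kernel and mean immigration, with no sign condition on $\widetilde\varphi$,*
$$
\inf\widetilde\rho=1-\det(I-\Phi)^{1/d}.
$$
*For every $\varepsilon>0$, the infimum is the same over models with one $\varepsilon$-weak signal.*

*Proof.* Put $\gamma=\det(I-A)^{1/d}$. It lies in $(0,1]$ because $\log\det(I-A)=-\sum_{k\ge1}\operatorname{tr}(A^k)/k$. If $\widetilde\rho<1$, Lemma 1 gives
$$
(1-\widetilde\rho)^d\le|\det(I-\widetilde A)|\le\gamma^d.
$$
Hence $\widetilde\rho\ge1-\gamma$ in all cases.

For the converse we recall the geometric mean decomposition. If a real matrix $M$ has determinant $\gamma^d$, then some $Q\in SO(d)$ makes every eigenvalue of $QM$ equal to $\gamma$. This is trivial in dimension one. Otherwise, $\gamma$ lies between the extreme singular values, so $\|My\|=\gamma$ for some unit vector $y$. Choose $Q_1\in SO(d)$ with $Q_1My=\gamma y$. In an orthonormal basis starting with $y$, the matrix $Q_1M$ is block triangular, and its remaining diagonal block has determinant $\gamma^{d-1}$. Induction applies.

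Take $M=I-A$, and write $Q$ as a product of plane rotations. Lemmas 5–7 in Appendix A give one $\varepsilon$-weak signal for which $Z$ is arbitrarily close to $Q$. Then $\widetilde\rho$ is arbitrarily close to $\rho(I-QM)=1-\gamma$. ∎

This infimum is strictly below $\rho$ unless every eigenvalue of $\Phi$ equals $\rho$.

## 4. Hawkes counterparts generated by weak signals

Consider a signal to which two orthogonal combinations of streams respond a quarter period apart. Suppose its strength is $\varepsilon$ on a frequency band whose endpoints have ratio $\Omega$. Lemma 5 shows, for a smoothed band, that $Z$ is a rotation through the angle $\log(1+\varepsilon)\log\Omega/(2\pi)$. A weak signal spread over many timescales can therefore produce any plane rotation. Positivity of the two kernels restricts how such rotations may accumulate.

**Definition 2 (Matched paths).** Let $A,\widetilde A$ be nonnegative with spectral radii below one. A *matched path* to $(A,\widetilde A)$ is a pair of Lipschitz, entrywise nondecreasing functions $A(t),\widetilde A(t)$ on $[0,1]$, running from $(0,0)$ to $(A,\widetilde A)$, such that
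$$
Q(t)=(I-\widetilde A(t))(I-A(t))^{-1}
$$
is orthogonal for every $t$. It is *planar* if $[0,1]$ is a finite union of closed intervals on each of which $\operatorname{rank}(Q(t)-Q(s))\le2$ for all $s,t$.

Orthogonality says that $A(t)$ and $\widetilde A(t)$ give the same long-run covariance. One may think of $A(t)$ as the excitation accumulated up to a given timescale.

**Theorem 4 (Weak-signal criterion).** *Fix $\Lambda>0$ and put $x=(\Lambda_i^{1/2})_i$. Let $A,\widetilde A\ge0$ satisfy $Ax<x$ and $\widetilde Ax<x$. The following are equivalent.*

*(a) There are models with mean $\Lambda$, Hawkes counterparts and $\varepsilon_n$-weak signals, where $\varepsilon_n\to0$, whose normalized branching matrices converge to $(A,\widetilde A)$.*

*(b) There is a matched path to $(A,\widetilde A)$.*

*Under (b), $\lfloor d/2\rfloor$ signals suffice, and one suffices if the path is planar. The signals can be taken bounded and the response measures finitely supported.*

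*Proof that (a) implies (b).* Let $A_n(s)$, $\widetilde A_n(s)$ and $Z_n(s)$ be the Laplace transforms of $a_n$, $\widetilde a_n$ and $W_n$ at real $s\in[0,\infty]$. For $0<s<\infty$, the Laplace transform of a finite causal measure is the average of its Fourier transform against the density $s/\{\pi(s^2+\omega^2)\}$. Apply this to $W_n$ and its inverse. Equations (2) and (3) give
$$
I-\widetilde A_n(s)=Z_n(s)(I-A_n(s)),\qquad\|Z_n(s)\|\le1,\qquad\|Z_n(s)^{-1}\|\le(1+\varepsilon_n)^{1/2}.
$$
As $s$ decreases from infinity to zero, $A_n(s)$ and $\widetilde A_n(s)$ increase continuously from zero. Reparametrize by $t\in[0,1]$ so that the sum of all their entries is linear in $t$. The paths are then uniformly Lipschitz, and any uniform subsequential limit is a matched path. ∎

The converse is proved in Appendix B. It does not conflict with uniqueness in the ordinary Hawkes class, because only the integrals of the kernels are required to converge. Both the converse and the extremal example use a perturbation that makes paths strictly increasing.

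**Lemma 3 (Strict increase).** *Let $B(t),\widetilde B(t)$ be Lipschitz nondecreasing paths from zero, with $B(1)x<x$ and $\widetilde B(1)x<x$ for some $x>0$. There are Lipschitz paths from zero, arbitrarily close in the uniform norm, that satisfy the same endpoint inequalities and have the same quotient $(I-\widetilde B)(I-B)^{-1}$. Every entry of their derivatives is bounded below by a positive constant almost everywhere.*

*Proof.* Multiply $I-B(t)$ and $I-\widetilde B(t)$ on the right by $I-\eta(e^{Ct}-1)x\mathbf 1^{\mathsf T}$. The first new path has derivative
$$
B'+\eta\bigl\{Ce^{Ct}(I-B)x-(e^{Ct}-1)B'x\bigr\}\mathbf 1^{\mathsf T}.
$$
Here $B'$ is bounded and $(I-B(t))x\ge(I-B(1))x>0$. The vector in braces is therefore bounded below by a positive constant if $C$ is large. The same holds for $\widetilde B$. Now take $\eta>0$ small. ∎

## 5. Extremal networks

### 5.1 A feedback chain that appears to have no feedback

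In the extremal structural network, each stream excites the next and the last excites all streams. Its counterpart is the same chain with the feedback replaced by self-excitation.

*Proof of Theorem 1(ii).* By continuity of $r_d$, it suffices to approximate $(\rho,\widetilde\rho)=(r_d(p),p)$ for each $p$, since the construction can then be applied at a slightly smaller value. Put $\gamma=1-p$.

*Step 1: a path of row operations.* First increase $B=\widetilde B$ linearly from zero to $\gamma J$. Then set
$$
B=\gamma J+(p_1,\dots,p_d)^{\mathsf T}e_d^{\mathsf T},\qquad
\widetilde B=\gamma J+\operatorname{diag}(p_1,\dots,p_d),
$$
and raise $p_d,p_{d-1},\dots,p_1$ linearly from $0$ to $p$, one after another. Parametrize the whole path by $t\in[0,1]$.

Let $U_i=e_i\sum_{j>i}e_j^{\mathsf T}$, and define
$$
G=e^{p_1U_1/\gamma}\cdots e^{p_{d-1}U_{d-1}/\gamma}.
$$
Since $U_jU_i=0$ for $j\ge i$, we have $G^{-1}=I-\sum_ip_iU_i/\gamma$. Whenever $p_i>0$, the rows $j>i$ of $I-\widetilde B$ are $\gamma(e_j-e_{j-1})^{\mathsf T}$, and their sum is $\gamma(e_d-e_i)^{\mathsf T}$. Subtracting $p_i/\gamma$ times this sum from row $i$ gives row $i$ of $I-B$. Hence
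$$
I-\widetilde B(t)=G(t)(I-B(t)).\tag{7}
$$

At the endpoint, $\rho(\widetilde B(1))=p$. Every cycle of $B(1)$ passes through $d$, and there is one simple cycle of each length $k\le d$, with weight $p\gamma^{k-1}$. Its characteristic polynomial is $r^d-\sum_kp\gamma^{k-1}r^{d-k}$, so $\rho(B(1))=r_d(p)<1$.

The vector $x_0=(I-B(1))^{-1}\mathbf 1$ is positive, and $(I-\widetilde B(1))x_0=G(1)\mathbf 1>0$. Apply Lemma 3 with $x_0$, keeping the notation $B,\widetilde B$. Equation (7) is preserved, and the endpoint radii change arbitrarily little.

*Step 2: replacing row operations by rotations.* For large $\alpha$, put
$$
E=\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^d),\qquad K_i=EU_iE^{-1}-(EU_iE^{-1})^{\mathsf T},
$$
$$
Q=e^{p_1K_1/\gamma}\cdots e^{p_{d-1}K_{d-1}/\gamma}.
$$
Each $K_i$ is skew-symmetric of rank two, so $Q(t)$ is orthogonal. Moreover,
$$
E^{-1}K_iE=U_i-E^{-2}U_i^{\mathsf T}E^2=U_i+O(\alpha^{-2}).
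$$
Thus $\widetilde B_\alpha=I-E^{-1}QE(I-B)$ converges to $\widetilde B$ in Lipschitz norm as $\alpha\to\infty$. It starts at zero. For large $\alpha$ it is increasing and satisfies $\widetilde B_\alpha(1)x_0<x_0$.

It follows that $A=EBE^{-1}$ and $\widetilde A=E\widetilde B_\alpha E^{-1}$ form a matched path with quotient $Q$. The path is planar because only one $p_i$ changes at a time. Apply Theorem 4 with $x=Ex_0$ and $\Lambda_i=x_i^2$. Similarity preserves spectral radii, which completes the proof. ∎

### 5.2 Equal rates

For equal rates we compare the symmetric and triangular factors of one positive definite matrix.

**Lemma 4 (Symmetric and triangular paths).** *Let $X(t)$ be symmetric, Lipschitz and entrywise nondecreasing, with $X(0)=0$ and $I-X(1)$ positive definite. Put $P(t)=I-X(t)$. Let $M(t)$ be the lower triangular matrix with positive diagonal such that $M^{\mathsf T}M=P$. Then $A=I-P^{1/2}$ and $\widetilde A=I-M$ form a matched path.*

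*Proof.* The Perron–Frobenius theorem gives $\rho(X(t))\le\rho(X(1))<1$. Hence $P(t)$ is positive definite, and both factors are Lipschitz in $t$. The power series of $1-(1-z)^{1/2}$ has nonnegative coefficients, so $A$ is nondecreasing. For $j<i$,
$$
M_{ii}=\Bigl(P_{ii}-\sum_{k>i}M_{ki}^2\Bigr)^{1/2},\qquad
M_{ij}=M_{ii}^{-1}\Bigl(P_{ij}-\sum_{k>i}M_{ki}M_{kj}\Bigr).
$$
Downward induction on $i$ shows that the off-diagonal entries of $M$ are nonpositive and that all its entries are nonincreasing. Both $P^{1/2}$ and $M$ have positive eigenvalues, so the Perron roots of $A$ and $\widetilde A$ are below one. Finally, $MP^{-1/2}$ is orthogonal. ∎

*Proof of Theorem 2(ii).* Choose $1-p<\gamma<2^{-1/2}$ and $0<\theta<1$. Put $M=\gamma(I-\theta J)$ and $P=M^{\mathsf T}M$. Then $I-P\ge0$, and Lemma 4 applies to $X(t)=t(I-P)$.

We have $M\mathbf 1>0$. The entries of $\gamma^{-2}P\mathbf 1$ are $1-\theta(1-\theta)$ in the first position, $1-\theta$ in the last, and $(1-\theta)^2$ in between. The binomial series gives $P^{-1/2}\ge I$ entrywise, so $P^{1/2}\mathbf 1=P^{-1/2}P\mathbf 1>0$.

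Theorem 4 therefore applies with $\Lambda=\mathbf 1$. At the endpoint,
$$
\rho(\widetilde A)=1-\gamma<p,\qquad1-\rho(A)=\gamma\,\|(I-\theta J)^{-1}\|^{-1}.
$$
The last expression tends to $s_d(1-p)$ as $\theta\uparrow1$ and $\gamma\downarrow1-p$. ∎

One signal is enough to hide nearly all the excitation of a large, nearly exchangeable network, as measured by the spectral radius.

**Corollary 1 (Exchangeable branching matrix).** *Let $\rho_0\in(0,1)$. There are models with equal mean rates, Hawkes counterparts and one $\varepsilon_n$-weak signal, where $\varepsilon_n\to0$, such that*
$$
\Phi\to\frac{\rho_0}{d}\mathbf 1\mathbf 1^{\mathsf T},\qquad
\widetilde\rho\to1-\left(1+\frac{(1-\rho_0)^{-2}-1}{d}\right)^{-1/2}.
$$
*For fixed $\rho_0$, the limiting apparent radius is $O(1/d)$.*

*Proof.* Put $c=1-(1-\rho_0)^2$. Apply Lemma 4 to $X=zz^{\mathsf T}$, raising $z_d,\dots,z_1$ successively from zero to $(c/d)^{1/2}$. While $z_i$ changes, only column $i$ of $M$ changes. If $y_i=0$ and $\sum_{j>i}y_j=0$, then $P^{-1/2}y=y$ during this stage, so $Qy=My$ is constant. The path is therefore planar.

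At the endpoint, $A=\rho_0\mathbf 1\mathbf 1^{\mathsf T}/d$ and $M\mathbf 1=(1-c)(M^{-1})^{\mathsf T}\mathbf 1>0$. Ratios of trailing principal minors give
$$
M_{ii}^2=\frac{1-c(d-i+1)/d}{1-c(d-i)/d}.
$$
This is smallest at $i=1$, so $\rho(\widetilde A)=1-M_{11}$. Apply Theorem 4 with $\Lambda=\mathbf 1$. ∎

### 5.3 Numerical values

Table 1 evaluates the two sharp bounds.

**Table 1.** Supremum of the structural radius when a Hawkes counterpart has radius at most $p$. Entries are rounded values of $r_d(p)$ and $1-s_d(1-p)$.

| Mean rates | $p$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Unrestricted | 0.3 | 0.632 | 0.796 | 0.991 |
| | 0.5 | 0.809 | 0.920 | 0.9995 |
| | 0.8 | 0.966 | 0.993 | $1-8.2\times10^{-8}$ |
| Equal | 0.3 | 0.567 | 0.688 | 0.895 |
| | 0.5 | 0.691 | 0.777 | 0.925 |
| | 0.8 | 0.876 | 0.911 | 0.970 |

## 6. Conclusion

The spectral radius of a multivariate Hawkes model is not a conservative measure of structural excitation, even when the model has a nonnegative kernel and reproduces the population mean and spectrum exactly. In the common-signal model, a counterpart radius of at most $p$ guarantees $\rho\le r_d(p)$ and no better bound. Assuming that there is only one signal, or that it is uniformly weak, does not improve this guarantee. Comparable mean rates improve it near criticality. For one signal, exponential covariance with exponential responses restores the usual ordering.

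These conclusions concern the linear projection and its Hawkes counterpart. They do not assert equality of point-process laws or identify the target of a misspecified likelihood. The constructions use many separated timescales, and the best bound over a prescribed range of timescales remains open.

## Appendix A. Rotations generated by common signals

Let $w(t)=(1+|t|)^{-2}$. For a real matrix kernel $f$, write $|f|(t)=\|f(t)\|$ and $\|f\|_w=\operatorname{ess\,sup}|f|/w$. Let $\mathcal W$ be the space on which this norm is finite, and let $\mathcal W_+$ be its causal part. Then $\mathcal W\subset L^1\cap L^2$, and convolution is a bounded bilinear operation on $\mathcal W$. For $f\in\mathcal W_+$,
$$
\|f^{*j}\|_w\le j^3\|f\|_w\|f\|_1^{j-1},\tag{8}
$$
because one of $j$ nonnegative arguments with sum $t$ is at least $t/j$.

Let $\mathcal S$ consist of those $f\in\mathcal W_+$ that are locally Lipschitz on $[0,\infty)$ with $f'\in\mathcal W_+$. If $f\in\mathcal S$, then $|f|\in\mathcal S$. If also $g\in\mathcal W_+$, then $f*g\in\mathcal S$, since $(f*g)'=f(0)g+f'*g$. Dilations are written $f_\tau(t)=\tau^{-1}f(t/\tau)$, with $\delta$ left unchanged.

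Define $\mathcal C_m(\varepsilon)$ as the set of $W\in\delta I+\mathcal W_+$, with inverse in the same set and smooth transform, for which
$$
\Gamma_W:=(\widehat W^*\widehat W)^{-1}-I=\sum_{j=1}^m q_jz_jz_j^*\preceq\varepsilon I.\tag{9}
$$
Here each $q_j\ge0$ is even, smooth and compactly supported in $\mathbb R\setminus\{0\}$. Each $z_j:\mathbb R\setminus\{0\}\to\mathbb C^d$ is smooth, with $z_j(-\omega)=\overline{z_j(\omega)}$.

**Lemma 5 (One rotation).** *Let $K$ be real and skew-symmetric of rank at most $2m$, and let $\Omega\ge e$. There is a filter*
$$
V=\delta I+v\in\mathcal C_m\bigl(e^{2\pi\|K\|/\log\Omega}-1\bigr)
$$
*with $v\in\mathcal S$ and $\widehat V(0)=e^K$. There is also a probability density $k\in\mathcal S$ such that, if $\|K\|\le1$,*
$$
\|v-Kk\|_1\le C\bigl(\|K\|/\log\Omega+\|K\|^2\bigr),\tag{10}
$$
*where $C$ is an absolute constant.*

*Proof.* Fix an even, smooth, compactly supported function $u$ that equals one near zero and is nonincreasing on $[0,\infty)$. Put
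$$
q(\omega)=\frac{\pi\{u(\omega/\Omega)-u(\omega)\}}{2\log\Omega},\qquad F(t)=\int_0^\infty u(\omega)e^{i\omega t}d\omega.
$$
Then $0\le q\le\pi/(2\log\Omega)$, and $q$ has compact support away from zero. Define real causal kernels by
$$
k_0(t)+ik_1(t)=\frac2\pi\int_0^\infty q(\omega)e^{i\omega t}d\omega=\frac{\Omega F(\Omega t)-F(t)}{\log\Omega},
$$
$$
k(t)=\frac1{\log\Omega}\left(\frac{\Omega}{1+\Omega t}-\frac1{1+t}\right).
$$
The kernels $k_0,k_1$ are restrictions of Schwartz functions, and $k$ is a probability density in $\mathcal S$.

Integration by parts gives $F(t)=i/t+O(t^{-2})$, so $F(t)-i/(1+t)$ is integrable on $(0,\infty)$. Dilation preserves its integral and its $L^1$ norm. Consequently
$$
\int k_0=0,\qquad\int k_1=1,\qquad\|k_0\|_1+\|k_1-k\|_1\le C/\log\Omega.\tag{11}
$$
Cosine and sine inversion give $\operatorname{Re}\widehat k_0=q$ and $\operatorname{Im}\widehat k_1=-\operatorname{sgn}(\omega)q$.

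Let $H=(K^{\mathsf T}K)^{1/2}$, which commutes with $K$, and put $f=Kk_1-Hk_0$. Let $V$ be the convolution exponential of $f$; its inverse is that of $-f$. Then $v\in\mathcal S$, the transform $\widehat V=\exp\widehat f$ is smooth, and (11) gives both $\widehat V(0)=e^K$ and (10). Finally,
$$
(\widehat V^*\widehat V)^{-1}=\exp\{2q(H+i\operatorname{sgn}(\omega)K)\}.
$$
The Hermitian matrix $iK$ has at most $m$ positive eigenvalues $\theta_j$, with orthonormal eigenvectors $z_j$, and $H+iK=\sum_j2\theta_jz_jz_j^*$. Thus $\Gamma_V=\sum_j(e^{4\theta_jq}-1)z_jz_j^*$ for $\omega>0$, with the complex conjugate for $\omega<0$. This has the form (9) and the stated bound. ∎

**Lemma 6 (Composition).** *If $V,W\in\mathcal C_m(\varepsilon)$, then $V_\tau*W\in\mathcal C_m(\varepsilon)$ for all large $\tau$. Its transform at zero is $\widehat V(0)\widehat W(0)$.*

*Proof.* Direct calculation gives
$$
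\Gamma_{V_\tau*W}(\omega)=\Gamma_W(\omega)+\widehat W(\omega)^{-1}\Gamma_V(\tau\omega)\bigl[\widehat W(\omega)^{-1}\bigr]^*.
$$
For large $\tau$, the scalar functions in the two representations (9) have disjoint compact supports. Even smooth cutoffs then join them into one representation with $m$ terms. On the support of the second summand, $\widehat W$ is unitary, so the bound $\varepsilon$ is preserved. ∎

**Lemma 7 (Realization).** *Let $W\in\mathcal C_m(\varepsilon/2)$, $\Lambda>0$, $\bar\nu>0$ and $\eta>0$. There is $W'\in\delta I+\mathcal W_+$, with inverse in the same set and $\|W'-W\|_w<\eta$, having the following property. For all large $\tau$, some immigration process of the form (1), with mean $\bar\nu$ and $m$ signals that are $\varepsilon$-weak, satisfies (2) with filter $W'_\tau$ and $D=\operatorname{diag}(\Lambda)$. The signals are bounded and the responses are finitely supported.*

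*Proof.* We approximate each term $qzz^*$ of (9) using its own independent signal.

*The signal.* Choose an even smooth $\psi$, equal to one on the support of $q$, with compact support $\mathcal K\subset\mathbb R\setminus\{0\}$. For small $\eta'>0$, let $h$ be the real Schwartz function with
$$
\widehat h=\psi\{(q+\eta')(1+\omega^2)/2\}^{1/2}.
$$
Let $\xi$ be a stationary symmetric $\{-1,1\}$ Markov chain with covariance $e^{-|t|}$. Then $Y=\|h\|_1+h*\xi$ is stationary, bounded and nonnegative. Its spectral density is $q+\eta'\psi^2$, so its covariance is integrable.

*The responses.* Choose $\ell>0$ with $\mathcal K\subset(-\pi/\ell,\pi/\ell)$. Cut $z$ off smoothly and evenly outside a neighborhood of $\mathcal K$, and extend it periodically. A Fourier partial sum $\sum_{|n|\le n_0}c_ne^{-in\ell\omega}$ approximates $z$ in $C^2(\mathcal K)$. Conjugate symmetry makes the vectors $c_n$ real.

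Add $L\cos^{2L}(\ell\omega/2)\mathbf 1$ to this sum. As the integer $L$ grows, the added term tends to zero in $C^2(\mathcal K)$. Its Fourier coefficients $L4^{-L}\binom{2L}{L+n}\mathbf 1$ are positive for $|n|\le L$ and diverge for each fixed $n$. For large $L$, all coefficients of the sum are therefore positive.

Multiplication by $e^{-iL\ell\omega}$ leaves the outer product unchanged and gives a polynomial $\sum_{n=0}^{2L}c'_ne^{-in\ell\omega}$ with $c'_n>0$. Define the loadings and responses by
$$
\beta_ig_i=\Lambda_i^{1/2}\sum_{n=0}^{2L}c'_{n,i}\,\delta_{n\ell},
$$
where $\delta_{n\ell}$ is the unit mass at $n\ell$.

*The factorization.* Let $\Gamma'$ be the normalized spectrum of these $m$ signals. The difference $\Gamma'-\Gamma_W$ has fixed compact support and can be made arbitrarily small in $C^2$. Hence we may take $\Gamma'\preceq\varepsilon I$, and the real kernel $\Xi$ with
$$
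\widehat\Xi=\widehat W(\Gamma'-\Gamma_W)\widehat W^*
$$
is arbitrarily small in $\mathcal W$.

Write $f^\sharp(t)=f(-t)^{\mathsf T}$. The map $f\mapsto\mathbf 1_{\{t>0\}}(\Xi-f*f^\sharp)$ is a contraction of the ball of radius $2\|\Xi\|_w$ in $\mathcal W_+$. Since $\Xi^\sharp=\Xi$, its fixed point satisfies $f+f^\sharp+f*f^\sharp=\Xi$ on the whole line. Thus $W'=(\delta I+f)^{-1}*W$ satisfies (2) for $\Gamma'$ and is arbitrarily close to $W$.

*The baseline.* Replace each $Y_t$ by $\tau^{-1/2}Y_{t/\tau}$ and multiply all delays by $\tau$. The spectrum becomes $\Gamma'(\tau\omega)$, with filter $W'_\tau$. The signal part of $\nu_t$ is now uniformly $O(\tau^{-1/2})$. For large $\tau$, the choice of $\mu$ that gives mean $\bar\nu$ is positive, and the signals are $\varepsilon$-weak. ∎

## Appendix B. Construction of the nonnegative counterparts

This appendix proves that (b) implies (a) in Theorem 4. Each increment of the matched path is placed on a slower timescale than the preceding ones. The next estimate controls the interaction between scales.

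**Lemma 8 (Separation of timescales).** *For scalar $f\in\mathcal W_+$ and $g\in\mathcal S$, there is a constant $C$ such that, for $\tau\ge1$ and $t>0$,*
$$
\bigl|(f*g_\tau)(t)-\widehat f(0)g_\tau(t)\bigr|\le C\tau^{-1/2}\{w(t)+w_\tau(t)\}.
$$

*Proof.* The difference is $\int_0^\infty f(u)\{g_\tau(t-u)-g_\tau(t)\}du$, and $w_\tau(t)=\tau/(\tau+t)^2$. For $u\le t/2$, the expression in braces has modulus at most
$$
C\min(1,u/\tau)w_\tau(t)\le C(u/\tau)^{1/2}w_\tau(t).
$$
Since $\int_0^\infty u^{1/2}w(u)du<\infty$, this range contributes $O(\tau^{-1/2}w_\tau(t))$. The range $u>t/2$ contributes at most
$$
\frac{Cw_\tau(t)}{1+t}+Cw(t)\frac{t}{\tau+t}\le\frac{2C}{(1+t)(\tau+t)}=2C\tau^{-1/2}\{w(t)w_\tau(t)\}^{1/2}.
$$
The arithmetic–geometric mean inequality finishes the proof. ∎

*Proof that (b) implies (a).* Fix $\varepsilon>0$. Take $m=1$ if the path is planar and $m=\lfloor d/2\rfloor$ otherwise. By Lemma 3, we may assume that all entries of $A'(t)$ and $\widetilde A'(t)$ are bounded below by a positive constant. That lemma does not change $Q(t)$.

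Call a causal kernel *strictly positive* if every entry is at least a positive multiple of $w$ on $(0,\infty)$. Take a sufficiently fine partition $0=t_0<\dots<t_n=1$, refining the intervals of Definition 2 in the planar case. For each $j$ we construct $W\in\mathcal C_m(\varepsilon/2)$ and $a,\widetilde a\in\mathcal W_+$ such that
$$
\delta I-\widetilde a=W*(\delta I-a),\qquad\int a=A(t_j),\qquad\widehat W(0)=Q(t_j),\tag{12}
$$
with $a,\widetilde a$ strictly positive when $j\ge1$. These identities imply $\int\widetilde a=\widetilde A(t_j)$. At $j=0$, take $W=\delta I$ and $a=\widetilde a=0$.

Suppose that (12) holds at $t_j$. Abbreviate the path values there by $A,\widetilde A,Q$. Put $h=t_{j+1}-t_j$, and let $\Delta,\widetilde\Delta$ be the next increments. In Steps 1 and 2, the positive constants $c,C$ depend only on the path and $x$, not on $j$, $h$ or the kernels already constructed. The partition can therefore be fixed in advance.

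*Step 1: the next rotation.* Every entry of $\Delta$ and $\widetilde\Delta$ lies between $ch$ and $Ch$. The orthogonal matrix $Q(t_{j+1})Q^{\mathsf T}$ is within $Ch$ of $I$. It equals $e^K$ for a real skew-symmetric $K$ with $\|K\|\le Ch$ and
$$
\operatorname{rank}K=\operatorname{rank}(e^K-I)\le2m.
$$
Expanding $I-\widetilde A-\widetilde\Delta=e^K(I-\widetilde A-Q\Delta)$ gives
$$
Q\Delta-K(I-\widetilde A)=\widetilde\Delta+O(h^2).\tag{13}
$$
Apply Lemma 5 with $\Omega=e^{1/h}$. For small $h$ it gives $V=\delta I+v\in\mathcal C_m(\varepsilon/2)$, where
$$
v=Kk+v_0,\qquad\|v_0\|_1\le Ch^2,\qquad\|v\|_1\le Ch.\tag{14}
$$

*Step 2: two positive increments.* Put $y=(I-A)x$. Both $y$ and $Qy=(I-\widetilde A)x$ are at least $c\mathbf 1$. By (13), there is a constant $\sigma>0$ such that, for small $h$,
$$
\Delta-\sigma h\,y\mathbf 1^{\mathsf T}\ge0,\qquad Q\Delta-K(I-\widetilde A)-\sigma h\,Qy\mathbf 1^{\mathsf T}\ge0.\tag{15}
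$$

We use the reserved mass $\sigma h\,y\mathbf 1^{\mathsf T}$ to dominate the errors. For a constant $C_1$ chosen below, let $\vartheta$ solve the scalar renewal equation
$$
\vartheta=\zeta w+C_1\bigl\{|v_0|/h+|v|*(k+\vartheta)\bigr\}\quad\text{on }[0,\infty),\tag{16}
$$
where $\zeta=1-C_1(\|v_0\|_1/h+2\|v\|_1)$. By (14), $\zeta>0$ and $C_1\|v\|_1<1$ for small $h$. The Neumann series converges in $\mathcal W_+$ by (8). Equation (16) then shows that $\vartheta\in\mathcal S$, $\vartheta\ge\zeta w$ and $\int\vartheta=1$.

Define
$$
b=(\Delta-\sigma h\,y\mathbf 1^{\mathsf T})k+\sigma h\,y\mathbf 1^{\mathsf T}\vartheta,\qquad
\widetilde b=Qb-v(I-\widetilde A)+v*(Qb).
$$
The kernel $b\in\mathcal S$ is strictly positive, has integral $\Delta$, and satisfies $|b|\le Ch(k+\vartheta)$. Substitution gives
$$
\widetilde b=\{Q\Delta-K(I-\widetilde A)-\sigma h\,Qy\mathbf 1^{\mathsf T}\}k+\sigma h\,Qy\mathbf 1^{\mathsf T}\vartheta-v_0(I-\widetilde A)+v*(Qb).
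$$
By (15), every entry of $\widetilde b$ is at least
$$
\sigma ch\,\vartheta-C|v_0|-Ch\,|v|*(k+\vartheta),
$$
with $C$ independent of $C_1$. Choose $C_1\ge C/(\sigma c)$. By (16), this lower bound is at least $\sigma ch\zeta w$. Thus $\widetilde b$ is strictly positive.

*Step 3: adding the slow scale.* Put $W^+=V_\tau*W$ and $a^+=a+b_\tau$, and define $\widetilde a^+$ by the first identity in (12). The other two identities then hold at $t_{j+1}$, and $a^+$ is strictly positive. Lemma 6 gives $W^+\in\mathcal C_m(\varepsilon/2)$ for large $\tau$. Expanding,
$$
\widetilde a^+=\widetilde a+W*b_\tau-v_\tau*(\delta I-\widetilde a)+v_\tau*W*b_\tau.
$$
Apply Lemma 8 entrywise. For the last term, note that its $(i,l)$ entry is $\sum_{r,s}W_{rs}*(v_{ir}*b_{sl})_\tau$, with $v_{ir}*b_{sl}\in\mathcal S$. We obtain
$$
\widetilde a^+=\widetilde a+\widetilde b_\tau+O\bigl(\tau^{-1/2}(w+w_\tau)\bigr),
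$$
with a constant independent of $\tau$.

If $j=0$, the remainder vanishes identically. If $j\ge1$, every entry of $\widetilde a+\widetilde b_\tau$ is at least $c'(w+w_\tau)$, where $c'>0$ does not depend on $\tau$. In either case $\widetilde a^+$ is strictly positive for large $\tau$. This completes the induction.

*Step 4: the point process.* At $t_n=1$, apply Lemma 7 with $\bar\nu=D^{1/2}(I-A(1))x>0$. Strict positivity is an open condition in $\mathcal W_+$. For small $\eta$, the kernel
$$
\widetilde a^{\,\circ}=\delta I-W'*(\delta I-a)
$$
is therefore strictly positive. Its integral $\widetilde A^\circ$ is arbitrarily close to $\widetilde A(1)$ and satisfies $\widetilde A^\circ x<x$.

For large $\tau$, use the immigration process of Lemma 7 and the structural kernel $\varphi=D^{1/2}a_\tau D^{-1/2}$. Since $A(1)x<x$, the cluster construction (Hawkes and Oakes, 1974), applied conditionally on the signals, gives a stationary process with mean $\Lambda$. It satisfies Assumption 1.

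By (3), its projected kernel is $D^{1/2}\widetilde a^{\,\circ}_\tau D^{-1/2}\ge0$. The inequality $\widetilde A^\circ x<x$ gives both $\widetilde\rho<1$ and a positive counterpart baseline. The model thus has a Hawkes counterpart. Letting $\varepsilon$, $\eta$ and the perturbation in Lemma 3 tend to zero proves (a). ∎
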